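\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Si}{Si}
\begin{document}
\title{How Far Beyond the Two-User Symmetric Point Can LT Codes Go?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Luby-Transform (LT) codes for sending erasure correlated sources over separate erasure channels. Decoding is joint and iterative, and performance is measured by the bit erasure rate under density evolution. Yedla, Pfister and Narayanan showed that, for two sources, LT codes achieve the extremal symmetric point of the capacity region. We show that, if the two users may have different degree distributions, then each point in the middle third of the dominant face is achievable, for every correlation. With one degree distribution shared by all users, the symmetric result extends to three sources and can fail for four. More precisely, it holds for all symmetric correlations in which the number of sources sharing a bit lies in a finite set $J$ if and only if $\max J\le 3\min J$. These results rest on a sharp positivity theorem for the inverse of a sum of exponentials. We also show that, when every source has private bits, LT codes that achieve a point of the dominant face fail as soon as one channel becomes worse, however much the others improve. In contrast, if all encoders select source bits with the same log-uniform weights, then a single ensemble, of very large degree, approaches the whole capacity region for any number of sources.
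\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider $m$ users who each observe $k$ symbols of a correlated memoryless source. User $j$ encodes its observation at rate $R_j$, without help from the others, and sends the result over a binary erasure channel with erasure probability $\epsilon_j$. A central receiver therefore obtains about
\[
c_j=\frac{1-\epsilon_j}{R_j}
\]
coded bits from user $j$ per source symbol. The capacity region is the set of vectors $c$ that satisfy the Slepian-Wolf conditions \cite{SW}
\begin{equation}
\label{eq:sw}
\sum_{j\in T}c_j\ \ge\ \mathrm{H}\big(U^{(T)}\,\big|\,U^{(T^c)}\big),\qquad T\subseteq\{1,\dots,m\}.
\end{equation}
Its \emph{dominant face} is the part where the condition for $T=\{1,\dots,m\}$ holds with equality.

For one user, LT codes \cite{Luby} achieve capacity under iterative decoding. Yedla, Pfister and Narayanan \cite{YPN09} studied them for two erasure correlated sources. They solved a quadratic equation for the degree distribution that matches the midpoint of the dominant face, and found that the solution has non-negative coefficients. They also argued that this ensemble fails at a corner point. Later work turned to other codes. Staggered block codes reach the midpoint and both corners \cite{YPN13}, and spatially coupled LDPC codes approach the whole region \cite{YPN11,YJNP}. At a corner, one user in effect codes for a receiver with side information, a setting in which standard LT codes are known to be inefficient \cite{Sej}.

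To our knowledge, the midpoint has remained the only point of the two-user dominant face known to be achievable by LT codes, apart from the cases of independent or identical sources. We ask how far this result extends. Solving the fixed point equation for a degree distribution is a classical design method \cite{OS,PSU}, and its main difficulty is to prove that the resulting power series has no negative coefficient. Away from the midpoint, or with more users, the equation is no longer quadratic and need not be algebraic. Our main tool is a positivity theorem that needs no formula for the coefficients. It applies whenever the exponents in the equation are within a factor of three of each other, and the factor three is best possible.

We describe the model next, and list the results in Section~\ref{sec:summary}.

\section{System Model for Erasure Correlation}
\label{sec:model}
For each position $i=1,\dots,k$, independently, the users are split into \emph{groups} by a random partition of $\{1,\dots,m\}$. Users in the same group observe the same uniform bit, and different groups observe independent bits. As in \cite{YPN09}, the decoder knows the partitions and the encoders do not. All entropies are conditioned on the partitions.

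Let $p_S$ be the probability that the set $S$ is a group, so that $\sum_{S\ni j}p_S=1$ for each $j$. The right side of \eqref{eq:sw} equals $\sum_{S\subseteq T}p_S$, and the joint entropy is $H=\sum_S p_S$. User $j$ has \emph{private bits} if $p_{\{j\}}>0$. The correlation is \emph{symmetric} if the law of the partition is invariant under permutations of the users. In that case, the \emph{extremal symmetric point} is $c_1=\dots=c_m=H/m$. For a vector $w$, we write $w_S=\sum_{j\in S}w_j$.

\subsection{LT codes}
User $j$ has a degree distribution $\Omega_j(z)=\sum_{d\ge1}\Omega_{j,d}z^d$, which is a polynomial with non-negative coefficients and $\Omega_j(1)=1$. Each coded bit is generated independently, by drawing a degree $d$ from $\Omega_j$ and adding $d$ uniformly chosen source bits modulo two. The edge-perspective distribution used in \cite{YPN09} is $\rho^{(j)}=\Omega_j'/\Omega_j'(1)$. The decoder merges the bits of each group into one variable node and runs message passing on the resulting Tanner graph.

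\subsection{Example}
In the \emph{all-or-nothing} model, all users form one group with probability $p$, and otherwise each user is alone. For $m=2$ this is the model of \cite{YPN09}. Its dominant face consists of the points
\begin{equation}
\label{eq:face}
c(\theta)=\big(1-p+p\theta,\ 1-p+p(1-\theta)\big),\qquad 0\le\theta\le1 .
\end{equation}
The corner points are $\theta=0,1$, and the extremal symmetric point is $\theta=1/2$.

\section{Outline of the Paper and Summary of Results}
\label{sec:summary}
All results concern the bit erasure rate given by density evolution, as defined in Section~\ref{sec:de}.
\begin{itemize}
\item Section~\ref{sec:design} contains the positivity theorem and the codes that it yields. For two users with different degree distributions, $c(\theta)$ is achievable for every $p$ and every $\theta\in[1/3,2/3]$.
\item Section~\ref{sec:sym} treats users who share one degree distribution. It determines the sets of group sizes for which the extremal symmetric point is always achievable. In the all-or-nothing model, this point is achievable for $m\le3$, and is not achievable for $m\ge4$ and $1/13\le p<1$.
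\item Section~\ref{sec:corner} assumes that every user has private bits. It finds the exact region achieved by any sequence of LT ensembles that reaches the dominant face. This region meets the face in only one point.
\item Section~\ref{sec:weighted} replaces uniform selection of source bits by weighted selection, with the same weights at all encoders. The resulting ensemble is universal up to a gap that can be made arbitrarily small, uniformly in $m$ and in the correlation, at the cost of very large degrees.
\end{itemize}

\section{Design and Analysis of LT Codes}
\label{sec:analysis}

\subsection{Density Evolution Equations}
\label{sec:de}
Let $\varphi_j=c_j\Omega_j'$, so that $\int_0^1\varphi_j=c_j$. Suppose that the messages entering the generator nodes of code $j$ are erased with probability $x_j$. In the limit of large $k$, the number of unerased messages that a source bit gets from code $j$ is then Poisson with mean $\tau_j=\varphi_j(1-x_j)$. A bit shared by the group $S$ stays unknown with probability $e^{-\tau_S}$. The usual tree analysis \cite{RU} gives $\tau^{(0)}=0$ and
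\begin{equation}
\label{eq:de}
x_j^{(l)}=f_j\big(\tau^{(l)}\big),\qquad
\tau_j^{(l+1)}=\varphi_j\big(1-x_j^{(l)}\big),\qquad
\text{where }\ f_j(\tau)=\sum_{S\ni j}p_S\,e^{-\tau_S}.
\end{equation}
For $m=2$ these are the equations of \cite{YPN09}. The vectors $x^{(l)}$ decrease to a fixed point $x^\infty$, which is non-increasing in $c$. Its entries are the bit erasure rates when first $k$, and then the number of iterations, tends to infinity.

A sequence of ensembles $(\Omega_1^N,\dots,\Omega_m^N)$, $N=1,2,\dots$, \emph{achieves} the point $c$ if there are points $c^N\to c$ such that $x^\infty$, computed for the $N$th ensemble at $c^N$, tends to zero. A point is \emph{achievable} if some sequence achieves it.

\subsection{Degree distributions matched to a ray}
\label{sec:design}
Fix a vector $w$ with positive entries. We look for functions $\varphi_j^*$ that make every point $\tau=tw$, $t\ge0$, a fixed point of \eqref{eq:de}. This forces
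\begin{equation}
\label{eq:match}
\varphi_j^*(z)=w_jF_j^{-1}(1-z),\qquad\text{where }\ F_j(t)=\sum_{S\ni j}p_S\,e^{-w_St}.
\end{equation}
The corresponding channel parameters are
\begin{equation}
\label{eq:shapley}
c_j^*=\int_0^1\varphi_j^*(z)\dd z=w_j\int_0^\infty F_j(t)\dd t=\sum_{S\ni j}p_S\,\frac{w_j}{w_S}.
\end{equation}
Thus each shared bit is charged to the members of its group in proportion to $w$, and $c^*$ lies on the dominant face. It is the weighted Shapley value \cite{KS} of the set function in \eqref{eq:sw}.

Let $\Pos$ be the set of functions on $[0,1)$ given by a convergent power series with non-negative coefficients. The design can be used only if each $\varphi_j^*$ belongs to $\Pos$.

\begin{theorem}
\label{thm:pos}
Let $F(t)=\sum_\nu a_\nu e^{-\alpha_\nu t}$ be a finite sum with $a_\nu>0$, $\alpha_\nu>0$ and $\sum_\nu a_\nu=1$.
\begin{enumerate}
\item[(a)] If $\max_\nu\alpha_\nu\le3\min_\nu\alpha_\nu$, then $F^{-1}(1-z)\in\Pos$.
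\item[(b)] Let $F(t)=(1-p)e^{-t}+pe^{-\alpha t}$ with $\alpha>3$ and $0<p<1$. Then $F^{-1}(1-z)\notin\Pos$ whenever
\begin{equation}
\label{eq:xi}
\xi\triangleq\Big(1-\frac1\alpha\Big)(1-p)\Big(\frac{1-p}{\alpha p}\Big)^{1/(\alpha-1)}<2\cos\frac{\pi}{\alpha-1}.
\end{equation}
For each $\alpha>3$, this holds for all $p$ close enough to one.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

The number three appears because, for $1\le\alpha\le3$, the map $u\mapsto u^\alpha$ sends the imaginary axis into the closed left half-plane. Part (a) leads to the following codes.

\begin{theorem}
\label{thm:ach}
Suppose that, for each user $j$, the numbers $w_S$ with $S\ni j$ and $p_S>0$ are within a factor of three of each other. Then the point $c^*$ in \eqref{eq:shapley} is achievable by LT codes, with degree distributions that may differ between users.
\end{theorem}
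\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\begin{cor}
\label{cor:third}
Allow the users to have different degree distributions. For two users, $c(\theta)$ is achievable for every $p\in[0,1]$ and every $\theta\in[1/3,2/3]$. For three users and any erasure correlation, the point $c_j=\sum_{S\ni j}p_S/|S|$ of the dominant face is achievable.
\end{cor}
\begin{proof}
For two users, take $w=(\theta,1-\theta)$. The relevant ratios are $1/\theta$ and $1/(1-\theta)$, and both are at most three. For three users, take $w=(1,1,1)$.
\end{proof}

The choice $\theta=1/2$ recovers the series found in \cite{YPN09}. For the parameters simulated there, $p=R_1=R_2=1/2$, the corollary replaces the single point $(\epsilon_1,\epsilon_2)=(5/8,5/8)$ by the segment from $(2/3,7/12)$ to $(7/12,2/3)$. Each point of the segment uses its own pair of degree distributions.

\subsection{The extremal symmetric point}
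\label{sec:sym}
We now require all users to have the same degree distribution, as in the construction of \cite{YPN09}. In this setting the matching condition is also necessary, so Theorem~\ref{thm:pos}(b) gives a converse for every choice of degree distribution.

\begin{theorem}
\label{thm:sym}
Consider LT codes in which all users share one degree distribution.
\begin{enumerate}
\item[(a)] Let $J$ be a finite non-empty set of positive integers. The extremal symmetric point is achievable for every $m$ and every symmetric correlation with group sizes in $J$ if and only if $\max J\le3\min J$.
\item[(b)] In the all-or-nothing model, the extremal symmetric point is achievable for $m\le3$ and every $p$. It is not achievable for any $m\ge4$ and $1/13\le p<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Hence three is the largest number of users for which the achievability theorem of \cite{YPN09} holds for all symmetric correlations.

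\subsection{The rest of the region and the corner points}
\label{sec:corner}
The non-universality argument in \cite{YPN09} concerns one ensemble and one corner point. The next theorem covers all LT ensembles that reach the dominant face, and all channel parameters.

\begin{theorem}
\label{thm:rect}
Allow the users to have different degree distributions.
\begin{enumerate}
\item[(a)] Suppose that every user has private bits, and that a sequence of LT ensembles achieves a point $c$ of the dominant face. Then it achieves $c'$ if and only if $c_j'\ge c_j$ for all $j$. If the users share one degree distribution, then $c_1=\dots=c_m$.
\item[(b)] For each $q\in(0,1)$ there is $\kappa(q)>0$ such that, for any $m$ and any correlation with $p_{\{j\}}=q$, every achievable point has $c_j\ge q+\kappa(q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Let $0<p<1$. By part (a), each two-user design of Corollary~\ref{cor:third} achieves exactly a rectangle in the $(\epsilon_1,\epsilon_2)$-plane, and different degree distributions are necessary when $\theta\ne1/2$. Part (b) is a qualitative form of the side information penalty studied in \cite{Sej}, and we include it for its two consequences. No pair of LT ensembles achieves a corner point. Also, in the all-or-nothing model with $m>p/\kappa(1-p)$, no point of the dominant face is achievable, even with different degree distributions.

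\section{A Universal Ensemble with Weighted Selection}
\label{sec:weighted}
The limitations above depend on the uniform selection of source bits. Weighted selection was used in \cite{RVF} for unequal error protection. We use it with an exponential profile, in the spirit of the power allocation for sparse superposition codes \cite{JB}. All encoders use the same weights, which play a role similar to that of position in a coupled chain.

For a large number $W$, let $L=\ln W$ and $D=\lceil WL^3\rceil$, and define
\[
\Omega(z)=\frac1{Z}\sum_{d=1}^{D}\frac{z^d}{d},\qquad Z=\sum_{d=1}^D\frac1d .
\]
Position $i$ has weight $W^{i/k}$. Every user generates each coded bit independently. It draws $d$ from $\Omega$ and adds $d$ source bits, chosen independently with probabilities proportional to their weights.

As $k\to\infty$, the mean weight tends to $(W-1)/L$, and the weight of a selected bit becomes uniform on $[1,W]$. A bit of weight $v$ gets a Poisson number of unerased messages from code $j$, with a mean of the form $vt_j$. The fixed points of density evolution therefore satisfy
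\begin{equation}
\label{eq:wde}
t_j=\frac{c_jL}{W-1}\,\Omega'(1-x_j),\qquad
x_j=\frac{1}{W-1}\sum_{S\ni j}p_S\int_1^We^{-vt_S}\dd v .
\end{equation}
Since all weights are at least one, the bit erasure rate of user $j$ is at most $e^{-t_j}$.

\begin{theorem}
\label{thm:univ}
There is an absolute constant $W_0$ with the following property. Let $W\ge W_0$ and $\delta=4(\ln L)/L$. For any $m$, any erasure correlation, and any $c$ such that $(c_1-\delta,\dots,c_m-\delta)$ lies in the capacity region, the weighted ensemble gives every user a bit erasure rate of at most $1/W$ under density evolution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:univ}.
\end{proof}

The encoders need no knowledge of the channels, the correlation or the number of users. However, the average degree is $\exp(\Theta(\delta^{-1}\ln\delta^{-1}))$, so we claim no complexity advantage over spatial coupling.

\section{Conclusions and Future Work}
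The two-user construction of \cite{YPN09} is the case of exponent ratio two in a family of LT designs that works, for all correlations, up to ratio three and no further. This gives the middle third of the dominant face for two users. For a shared degree distribution, it gives a sharp change between three and four users. Two questions are left open.
\begin{itemize}
\item We have not determined the exact set of achievable $\theta$ for a given $p$. Theorem~\ref{thm:pos}(b) shows that the design \eqref{eq:match} fails outside the middle third when $p$ is near one. It does not rule out designs matched to a curve other than a ray.
\item We do not know whether four users with different degree distributions can always achieve the extremal symmetric point.
\end{itemize}

\appendices
\section{Proof of Theorem~\ref{thm:pos}}
\label{app:pos}
Part (a) reduces to a one-sided bound on an oscillatory integral. What matters is that the constant $3/2$ below is smaller than $\pi/2$.

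\begin{lem}
\label{lem:osc}
Let $B(s)=\sum_\nu b_\nu e^{\alpha_\nu s}$ be a finite sum with $\alpha_\nu\in[1,3]$ and $b_\nu(\alpha_\nu-2)\le0$. Then, for every real $Y$,
\[
\int_{-\infty}^Y\sin B(s)\dd s\ \ge\ -\frac32 .
\]
\end{lem}
\begin{proof}
Assume that $B$ is not identically zero. Comparing term by term gives
\begin{equation}
\label{eq:ineq}
B'\le2B,\qquad B''\le2B',\qquad B'''\le2B'',\qquad B''-3B'+2B\le0 .
\end{equation}
By the first three inequalities, $e^{-2s}B$, $e^{-2s}B'$ and $e^{-2s}B''$ are non-increasing. So each of $B,B',B''$ changes sign at most once, from positive to negative. Starting from $B(-\infty)=0$, the function $B$ is therefore
\begin{center}
(i) increasing and convex,\quad then (ii) increasing and concave,\quad then (iii) decreasing and concave.
\end{center}
Some of these phases may be absent. Given an interval inside one phase, cut it into \emph{arcs} at the points where $B\in\pi\mathbb{Z}$. Call an arc positive or negative according to the sign of $\sin B$. We make two observations.

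\emph{Cancellation.} On such an interval $|B'|$ is monotone. Order the arcs starting from the end where $|B'|$ is smaller. Then the integral of $\sin B$ over the interval is at least its integral over the first negative arc, and is non-negative if there is no negative arc. Indeed, each later negative arc directly follows a complete positive arc. Since $\mathrm{d}s=|\mathrm{d}B|/|B'|$, that positive arc contributes at least as much in absolute value.

\emph{Length of an arc.} Consider an arc on which $B\ge\pi$. Let $\sigma$ be the endpoint where $B$ is larger and $s$ the other endpoint, and put $q=e^{s-\sigma}$. Then $B(s)\ge B(\sigma)/2$ and $(q-1)B'(\sigma)\le0$. The last inequality in \eqref{eq:ineq} says that $y\mapsto B(\ln y)/y$ is concave. Its tangent at $y=e^\sigma$ gives
\[
\frac{B(s)}{q}\le B(\sigma)+(q-1)\big(B'(\sigma)-B(\sigma)\big)\le(2-q)B(\sigma).
\]
Hence $q(2-q)\ge1/2$, that is, $|q-1|\le2^{-1/2}$. The arc has length at most $-\ln(1-2^{-1/2})$ in phase (ii), and at most $\ln(1+2^{-1/2})$ in phase (iii). These two bounds add up to $2\ln(1+\sqrt2)<1.763$.

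Write $\Si(y)=\int_0^y(\sin v)/v\dd v$, and recall that $\Si(\pi)=1.8519\ldots$ and $\Si(2\pi)=1.4181\ldots$.

Suppose first that $B\le\pi$ on $(-\infty,Y]$. The integrand is non-negative while $B\ge0$. Once $B<0$, we are in phase (iii) and $|B'|\ge2|B|$. By cancellation, the integral is at least $-\Si(\pi)/2>-1$.

Suppose instead that $B$ exceeds $\pi$ somewhere in $(-\infty,Y]$, and let $s_0$ be the first point where $B=\pi$. On $(-\infty,s_0]$ we have $0<B'\le2B$, so this part contributes at least $\Si(\pi)/2>0.925$. Split $[s_0,Y]$ according to the phases, and apply cancellation to each piece.
\begin{itemize}
\item In phase (i), $B''\ge0$ and \eqref{eq:ineq} give $B'\ge2B/3$. The first negative arc has $\pi\le B\le2\pi$. This piece contributes at least $-\frac32(\Si(\pi)-\Si(2\pi))>-0.651$.
\item In phase (ii), $B\ge\pi$ throughout. Phase (iii) starts at a value larger than $\pi$, so $B\ge\pi$ on its first negative arc, if it has one. By the length bounds, these two pieces together contribute at least $-1.763$.
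\end{itemize}
The total is at least $0.925-0.651-1.763>-3/2$.
\end{proof}

\emph{Proof of part (a).} Rescaling $t$ multiplies $F^{-1}$ by a positive constant, so we may assume that all $\alpha_\nu\in[1,3]$. Let $\Psi(u)=\sum_\nu a_\nu u^{\alpha_\nu}$, using principal branches. For $x>0$, let $u(x)$ be the positive solution of $\Psi(u)=x$, and set
\[
h(x)=\frac{u'(x)}{u(x)}=\frac{1}{u(x)\,\Psi'(u(x))}.
\]
The function $F^{-1}(1-z)=-\ln u(1-z)$ vanishes at $z=0$ and has derivative $h(1-z)$. It is enough to show that $h(x)=\int e^{-tx}\mu(\mathrm{d}t)$ for a positive measure $\mu$ on $[0,\infty)$, because then
\[
h(1-z)=\sum_{n\ge0}\frac{z^n}{n!}\int t^ne^{-t}\mu(\mathrm{d}t),\qquad0\le z<1 .
\]
By Bernstein's theorem, such Laplace transforms are exactly the completely monotone functions on $(0,\infty)$. We will use the fact that this class is closed under finite pointwise limits \cite[Ch.~1]{SSV}.

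On the imaginary axis we have $\Psi(\ii e^s)=-A(s)+\ii B(s)$, where
\[
A(s)=-\sum_\nu a_\nu\cos\frac{\pi\alpha_\nu}{2}\,e^{\alpha_\nu s},\qquad
B(s)=\sum_\nu a_\nu\sin\frac{\pi\alpha_\nu}{2}\,e^{\alpha_\nu s}.
\]
Since $\alpha_\nu\in[1,3]$, the function $A$ is non-decreasing with $A(-\infty)=0$. Also, $tB$ satisfies the hypothesis of Lemma~\ref{lem:osc} for every $t>0$.

Fix $x>0$. We claim that $u(x)$ is the only zero of $\Psi-x$ in the right half-plane. Follow the boundary of a large half-disc of radius $M$, and let $\alpha$ be the largest exponent. Along the semicircle from $-\ii M$ to $\ii M$, a continuous argument of $\Psi-x$ runs from $-\alpha\pi/2+o(1)$ to $\alpha\pi/2+o(1)$. On the imaginary axis, $\Psi-x$ has negative real part. So this argument starts in $(-3\pi/2,-\pi/2)$, arrives in $(\pi/2,3\pi/2)$, and stays there on the way back along the axis. Its total change is a multiple of $2\pi$ lying in $(\pi,3\pi)$, and hence equals $2\pi$. The argument principle proves the claim.

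Now integrate $1/\big(u(x-\Psi(u))\big)$ up the imaginary axis, passing to the right of the origin, and close the contour clockwise in the right half-plane. The residue at $u(x)$ is $-h(x)$. The large semicircle contributes nothing in the limit, and the small semicircle at the origin contributes $\pi\ii/x$. Using conjugate symmetry, we obtain
\[
h(x)=\frac1{2x}+\frac1\pi\int_{-\infty}^{\infty}\operatorname{Im}\frac{1}{x+A(s)-\ii B(s)}\dd s .
\]
The integrand equals $\int_0^\infty e^{-t(x+A(s))}\sin(tB(s))\dd t$. On $s\le Y$ we may exchange the two integrals, because $|\sin(tB)|\le t|B|$ and $B$ is integrable there. Therefore
\[
h(x)=\lim_{Y\to\infty}\int_0^\infty e^{-tx}K_Y(t)\dd t,\qquad
K_Y(t)=\frac12+\frac1\pi\int_{-\infty}^Ye^{-tA(s)}\sin(tB(s))\dd s .
\]
Let $I(s)=\int_{-\infty}^s\sin(tB)$. Integration by parts turns the integral in $K_Y(t)$ into
\[
e^{-tA(Y)}I(Y)+\int_{-\infty}^YI(s)\,tA'(s)e^{-tA(s)}\dd s .
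\]
This is an average of values of $I$, with non-negative weights of total mass one. Lemma~\ref{lem:osc} gives $K_Y(t)\ge\frac12-\frac{3}{2\pi}>0$. So $h$ is a pointwise limit of completely monotone functions, which proves (a). \qed

\emph{Proof of part (b).} Suppose that $F^{-1}(1-z)\in\Pos$. Then $V(x)=-F^{-1}(x)$ extends holomorphically to the disc $\Delta=\{|x-1|<1\}$. By the identity theorem, $(1-p)e^{V}+pe^{\alpha V}=x$ on $\Delta$. Differentiating this identity shows that
\begin{equation}
\label{eq:nocrit}
(1-p)e^{V(x)}+\alpha p\,e^{\alpha V(x)}\ne0\qquad\text{for all }x\in\Delta .
\end{equation}
Let $\vartheta=\pi/(\alpha-1)<\pi/2$. By \eqref{eq:xi}, the points $ye^{\ii\vartheta}$ with $0<y\le\xi$ lie in $\Delta$. We compute $V$ on this segment.

The function $r\mapsto(1-p)r-pr^\alpha$ has positive derivative on $[0,r_*)$, where $r_*=((1-p)/(\alpha p))^{1/(\alpha-1)}$, and its value at $r_*$ is $\xi$. Let $r(y)$ be its inverse, which is continuous on $[0,\xi]$ and real analytic on $(0,\xi)$.

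By the implicit function theorem, the equation $(1-p)g+p\zeta g^\alpha=1$ has a holomorphic solution $g(\zeta)$ near $\zeta=0$, which is positive for real $\zeta$. For small positive $x$ we have $V(x)=\ln x+\ln g(x^{\alpha-1})$. By the identity theorem, the same formula holds for all small $x\in\Delta$. At $x=ye^{\ii\vartheta}$ we have $x^{\alpha-1}=-y^{\alpha-1}$ and $y\,g(-y^{\alpha-1})=r(y)$. Hence
\[
V(ye^{\ii\vartheta})=\ln r(y)+\ii\vartheta
\]
for small $y>0$. Both sides are real analytic on $(0,\xi)$ and continuous at $\xi$, so they also agree at $y=\xi$. Since $e^{\ii\alpha\vartheta}=-e^{\ii\vartheta}$, the left side of \eqref{eq:nocrit} at $x=\xi e^{\ii\vartheta}$ equals $e^{\ii\vartheta}\big((1-p)r_*-\alpha pr_*^\alpha\big)=0$. This is a contradiction.

Finally, $\xi\to0$ as $p\to1$, while $\cos\vartheta>0$. \qed

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}
By Theorem~\ref{thm:pos}(a), $\varphi_j^*\in\Pos$. Together with \eqref{eq:shapley}, this lets us write $\varphi_j^*(z)=c_j^*\sum_{d\ge1}d\,\Omega^*_{j,d}z^{d-1}$ for a probability distribution $(\Omega^*_{j,d})_d$. Its support is infinite because $\varphi_j^*$ is unbounded. Move the mass of the degrees above $N$ to degree one, and define
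\[
\Omega_j^N(z)=\sum_{d\le N}\Omega^*_{j,d}z^d+z\sum_{d>N}\Omega^*_{j,d},\qquad\varphi_j^N=c_j^*(\Omega_j^N)'.
\]
Fix $\eta\in(0,1)$. For large $N$ we have $d(1-\eta)^{d-1}<1$ for all $d>N$, and then
\begin{equation}
\label{eq:above}
\varphi_j^N(z)-\varphi_j^*(z)=c_j^*\sum_{d>N}\Omega^*_{j,d}\big(1-dz^{d-1}\big)>0,\qquad0\le z\le1-\eta .
\end{equation}

Let $(x,\tau)$ be any fixed point of \eqref{eq:de} for this ensemble at $c^*$. Let $t=\min_i\tau_i/w_i$, and let $j$ attain the minimum. Since $\tau\ge tw$, we have $x_i\le F_i(t)$ for all $i$. If $F_j(t)\ge\eta$, then \eqref{eq:above} and \eqref{eq:match} give
\[
w_jt=\tau_j=\varphi_j^N(1-x_j)\ge\varphi_j^N\big(1-F_j(t)\big)>\varphi_j^*\big(1-F_j(t)\big)=w_jt,
\]
which is impossible. So $t\ge t_\eta\triangleq\min_iF_i^{-1}(\eta)$, and $x_i\le F_i(t_\eta)$ for all $i$. As $\eta\to0$ we have $t_\eta\to\infty$, and this bound tends to zero. \qed

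\section{Proofs of Theorems~\ref{thm:sym} and~\ref{thm:rect}}
\label{app:conv}
We need a compactness lemma and an area inequality. The latter is a form of the area and matching arguments for erasure channels \cite{AKtB,RU}.

\begin{lem}
\label{lem:comp}
Let $\varphi^N\in\Pos$ with $\int_0^1\varphi^N\to c<\infty$. Then a subsequence converges, uniformly on compact subsets of $[0,1)$, to some $\varphi\in\Pos$ with $\int_0^1\varphi\le c$.
\end{lem}
\begin{proof}
Write $\varphi^N=\sum_d d\,e^N_dz^{d-1}$, so that $\sum_de^N_d\to c$. Choose a subsequence along which each $e^N_d$ converges. The terms with $d>d_0$ contribute $O(\sup_{d>d_0}dz^{d-1})$ uniformly in $N$, which gives the convergence. Fatou's lemma gives the bound on the integral.
\end{proof}

\begin{lem}
\label{lem:area}
Let $\Lambda(z)=-\ln(1-z)$. For any LT ensembles and any $c$,
\begin{equation}
\label{eq:area}
\sum_j\int_0^1\big(\varphi_j(z)-\Lambda(z)\big)^+\dd z\ \le\ \sum_jc_j-H+\sum_jx_j^\infty .
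\end{equation}
Moreover, if $p_{\{j\}}>0$, then
\begin{equation}
\label{eq:priv}
\varphi_j(z)\ge\Lambda(z)+\ln p_{\{j\}}\qquad\text{for }0\le z<1-x_j^\infty .
\end{equation}
\end{lem}
\begin{proof}
Let $G(\tau)=\sum_Sp_Se^{-\tau_S}$. Then $G(0)=H$, $\partial G/\partial\tau_j=-f_j$ and $G\le\sum_jf_j$. Let $g_j(t)$ be the length of the interval $\{z\in[0,1]:\varphi_j(z)\ge t\}$.

Join the points $\tau^{(0)},\tau^{(1)},\dots$ by segments. The resulting path is non-decreasing in each coordinate and converges to a point $\tau^\infty$. On the segment from $\tau^{(l)}$ to $\tau^{(l+1)}$, we have $f_j(\tau)\le x_j^{(l)}$ and $\tau_j\le\varphi_j(1-x_j^{(l)})$. Hence $f_j(\tau)\le g_j(\tau_j)$. We also always have $f_j(\tau)\le e^{-\tau_j}$. Integrating along the path gives
\[
H-\sum_jx_j^\infty\le G(0)-G(\tau^\infty)\le\sum_j\int_0^\infty\min\{g_j(t),e^{-t}\}\dd t=\sum_j\int_0^1\min\{\varphi_j,\Lambda\}\dd z .
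\]
The last step holds because $\varphi_j$ and $\Lambda$ are both non-decreasing. Subtracting from $\sum_j\int_0^1\varphi_j=\sum_jc_j$ proves \eqref{eq:area}.

If the inequality in \eqref{eq:priv} fails at some $z\in[0,1)$, then $p_{\{j\}}e^{-\varphi_j(z)}>1-z$. By induction in \eqref{eq:de}, $x_j^{(l)}\ge1-z$ for all $l$. So $z\ge1-x_j^\infty$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:sym}.} Take $w=(1,\dots,1)$. For a symmetric correlation, all the $F_j$ equal one function $F$, whose exponents are the group sizes. Let $\varphi^*(z)=F^{-1}(1-z)$, which has integral $H/m$. If the group sizes are within a factor of three, Theorem~\ref{thm:ach} applies, and its construction gives all users the same degree distribution. This proves the achievability claims in (a) and (b).

Conversely, suppose that shared distributions $\Omega^N$ achieve the extremal symmetric point along $c^N$. By monotonicity we may replace every entry of $c^N$ by the largest entry $\bar c^N$, which tends to $H/m$. With $\varphi^N=\bar c^N(\Omega^N)'$, the recursion \eqref{eq:de} becomes $x\mapsto F(\varphi^N(1-x))$. If $\varphi^N(z)\le\varphi^*(z)$ for some $z<1$, then the iterates never fall below $1-z$. So, for each fixed $z<1$, we have $\varphi^N(z)>\varphi^*(z)$ for all large $N$. Lemma~\ref{lem:comp} gives $\varphi\in\Pos$ with $\varphi\ge\varphi^*$ and $\int_0^1\varphi\le\int_0^1\varphi^*$. Both functions are continuous, so $\varphi^*=\varphi\in\Pos$. It remains to find correlations for which $\varphi^*\notin\Pos$.

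For (a), let $a=\min J$ and $b=\max J>3a$, and take $m=ab$. With probability $1-p$, use a uniformly random partition into groups of size $a$. Otherwise use a uniformly random partition into groups of size $b$. Then $F(t)=(1-p)e^{-at}+pe^{-bt}$. After rescaling $t$, Theorem~\ref{thm:pos}(b) applies with $\alpha=b/a$ and $p$ near one.

For (b), we have $\alpha=m$, $1-p\le12/13$ and $(1-p)/p\le12$. If $m=4$, then $\xi^3\le3(9/13)^3=2187/2197<1$, while $2\cos(\pi/3)=1$. If $m\ge5$, then $\xi\le(12/5)^{1/4}<\sqrt2\le2\cos(\pi/(m-1))$. So \eqref{eq:xi} holds in both cases. \qed

\emph{Proof of Theorem~\ref{thm:rect}.} For (a), use Lemma~\ref{lem:comp} to pass to a subsequence along which $(\Omega_j^N)'\to\psi_j\in\Pos$ for every $j$. The point $c$ is achieved and $\sum_jc_j=H$, so the right side of \eqref{eq:area}, evaluated at $c^N$, tends to zero. Hence $c_j\psi_j\le\Lambda$ on $[0,1)$. If $c'$ is achieved by the same sequence, then \eqref{eq:priv} gives $c_j'\psi_j\ge\Lambda+\ln p_{\{j\}}$. Combining the two bounds,
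\[
c_j\big(\Lambda(z)+\ln p_{\{j\}}\big)\le c_j'\,\Lambda(z),\qquad0\le z<1 .
\]
Letting $z\to1$ gives $c_j\le c_j'$. Conversely, every $c'\ge c$ is achieved along $c^N+c'-c$, by monotonicity.

Taking $c'=c$ above shows that $c_j\psi_j(z)/\Lambda(z)\to1$ as $z\to1$. If the users share one degree distribution, then the $\psi_j$ coincide, and so do the $c_j$.

For (b), let $\varphi_0=(\Lambda+\ln q)^+$, whose integral is $q$. Define $q+\kappa(q)$ as the infimum of $\int_0^1\varphi$ over all $\varphi\in\Pos$ with $\varphi\ge\varphi_0$. The infimum is finite, since $\Lambda$ qualifies, and it is attained by Lemma~\ref{lem:comp}. If $\kappa(q)=0$, the minimizer equals $\varphi_0$. This is impossible, because $\varphi_0$ vanishes on $[0,1-q]$ but not identically, and so is not analytic. Finally, if $c$ is achievable, then \eqref{eq:priv} and Lemma~\ref{lem:comp} give some $\varphi\in\Pos$ with $\varphi\ge\varphi_0$ and $\int_0^1\varphi\le c_j$. \qed

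\section{Proof of Theorem~\ref{thm:univ}}
\label{app:univ}
Put $\eta=1/(WL^2)$ and $\gamma=(1-1/W)L/Z$. Then $(1-\eta)^D\le e^{-L}=1/W$. Since $Z=L+3\ln L+O(1)$, we have $1-\gamma=(3+o(1))(\ln L)/L$. We can therefore choose $W_0$ so that, for all $W\ge W_0$,
\begin{equation}
\label{eq:W0}
0<\gamma<1,\qquad\gamma\delta L\ge1,\qquad\gamma\delta>1-\gamma+1/W .
\end{equation}

Consider any solution of \eqref{eq:wde}. The hypothesis gives $c_j\ge\delta$, so all $t_j$ and $x_j$ are positive. Note that
\[
\Omega'(1-x)=\frac{1-(1-x)^D}{Zx}.
\]
Let $T=\{j:x_j\ge\eta\}$. If $j\notin T$, then $\Omega'(1-x_j)\ge\Omega'(1-\eta)\ge\gamma/(L\eta)$. This gives $t_j\ge\gamma\delta L^2\ge L$, and so $e^{-t_j}\le1/W$. It remains to show that $T$ is empty.

For $j\in T$, the two equations in \eqref{eq:wde} give
\[
\gamma c_j\ \le\ (W-1)\,x_jt_j\ \le\ \sum_{S\ni j}p_S\,\frac{t_j}{t_S}\,e^{-t_S}.
\]
We sum this over $j\in T$. A group $S\subseteq T$ contributes at most $p_S$ in total. Every other group contains a user outside $T$, and so has $e^{-t_S}\le1/W$. With $H_T=\sum_{S\subseteq T}p_S\le|T|$, we obtain
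\[
\gamma\big(H_T+\delta|T|\big)\ \le\ \gamma\sum_{j\in T}c_j\ \le\ H_T+\frac{|T|}{W},
\]
where the first inequality is the hypothesis on $c$. Hence $\gamma\delta|T|\le(1-\gamma+1/W)|T|$. By \eqref{eq:W0}, $T$ is empty. \qed

\end{document}
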